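# Central limit theorems for local network statistics below the counting threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of a subgraph $F$ rooted at a vertex of an inhomogeneous random graph is usually estimated by counting copies of $F$. Unless $F$ is a tree, this requires the degree scale $d$ to exceed a power of the number of vertices $n$, and the exponent tends to one for large cliques. We ask whether this requirement belongs to the problem or only to the count. For every $F$ and every bounded kernel, we estimate the rooted density of a vertex at the optimal rate $d^{-1/2}$, with a normal limit, as soon as $d\to\infty$. For averages of smooth functions of rooted densities and covariates, the minimax rate is $n^{-1/2}+d^{-1}$ up to logarithmic factors, again for every $F$. Root-$n$ inference on such averages therefore becomes possible near $d=\sqrt n$, whatever the subgraph.

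## 1 Introduction

We show that the rooted subgraph densities of a network can be estimated, with normal limits, when the network is too sparse to contain the subgraphs in question. No smoothness, rank or block structure is assumed.

Maugis [17] proposed rooted subgraph counts as vertex-level statistics, to be related to covariates by regression. In a graph with edge probabilities of order $\rho$, the count of $F$ at a vertex is asymptotically normal if $n\rho^{m(F)}\to\infty$, where $m(F)$ is the largest value of $e(H)/(|H|-1)$ over subgraphs $H$ containing the root. If $n\rho^{m(F)}\to0$, the count is zero with high probability. With $d=n\rho$, a triangle needs $d\gg n^{1/3}$, and the clique $K_r$ needs $d\gg n^{1-2/r}$.

Later work has kept to counts. Chatterjee et al. [6] treat global counts down to the containment threshold, Sogan and Rebafka [20] treat rooted counts in dense graphs, and Lunde and Lahiri [16] treat degree distributions. Closest to us, Li, Chakraborty and Lunde [14, Theorem 3.4] obtain root-$n$ inference for linear regression on local counts. They require $d\to\infty$ for trees, $d\gg n^{1/r}$ for $r$-cycles, and $d\gg n^{1-2/(2r-1)}$ for other subgraphs on $r$ vertices.

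The quantity that a rooted count estimates, however, is a feature of the kernel and does not depend on $\rho$. We therefore ask: *how dense must a network be for inference on rooted densities, if we are not obliged to count?*

The answer is essentially the same for all $F$. At a single vertex it is $d\to\infty$. For root-$n$ inference on smooth averages it is $d\approx\sqrt n$, up to logarithms. For example, at $d=n^{0.55}$ the graph contains no $K_6$ with high probability, yet smooth averages of the rooted $K_{100}$ density have root-$n$ normal estimators. For particular polynomial averages, such as those in [14] for trees and cycles, less density can suffice.

Our estimators fit a bounded matrix to half of the edges and correct it with the other half. Replacing a sparse graph by a bounded matrix is the dense model idea of sparse combinatorics (see [7]). The correction follows the method of higher-order influence functions [19]. Consistency for a fixed kernel already follows from matrix estimation [4], and the rate $d^{-1/2}$ is familiar from estimation in cut distance [9].

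The main new ingredient is a second-order counting lemma: the matrix can be chosen so that its errors on two disjoint edges of $F$ multiply. Only stars and triangles then need correcting. When $F$ contains $K_4$, this property does not follow from a spectral bound, and we obtain it from an entropy estimate.

**Outline.** Section 2 defines the model and the estimators. Section 3 states two central limit theorems and the lower bounds. Section 4 explains their use, and Section 5 concludes. Proofs are in Appendices A–C.

## 2 Elicitation: rooted densities without copies

**Definition 1 (Model).** A kernel is a symmetric measurable map $\kappa:[0,1]^2\to[0,1]$. Let $(x_i,y_i)_{i\in[n]}$ be i.i.d., with $x_i$ uniform on $[0,1]$ and $y_i$ in a measurable space $\mathcal Y$. Given these variables, each pair $ij$ is an edge independently with probability $\rho\kappa(x_i,x_j)$. We observe the adjacency matrix $A$ and the $y_i$. The scale $\rho\in(0,1]$ is known, and $d=n\rho$ is assumed to exceed a large absolute constant.

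Throughout, $F$ is a connected simple graph with root $v$ and $|F|\ge2$ vertices. Positive constants $C,c$ depend only on $F$.

**Definition 2 (Rooted density).** Attach independent copies $(x_p,y_p)$ to the vertices of $F$, and set
$$s(x)=\mathbb E\Big[\prod_{pq\in E(F)}\kappa(x_p,x_q)\,\Big|\,x_v=x\Big].$$
This is $s_x(F,\kappa)$ in [17]. For symmetric $n\times n$ matrices $(B_e)_{e\in E(F)}$, define a vector $T[(B_e)]$ by
$$T_i[(B_e)]=n^{1-|F|}\sum_{\phi}\prod_{e=pq}B_e(\phi(p),\phi(q)),$$
where $\phi$ ranges over injections $V(F)\to[n]$ with $\phi(v)=i$. Write $T(B)$ when every $B_e$ equals $B$.

Let $P_{ij}=\kappa(x_i,x_j)$ for $i\ne j$, and $P_{ii}=0$. The usual variance bound for $U$-statistics gives
$$\mathbb E\big(T_i(P)-s(x_i)\big)^2\le C/n.\tag{2.1}$$

Norms and inner products refer to uniform probability measures. Thus $\langle w,T\rangle=n^{-1}\sum_iw_iT_i$ and $\|B\|_2^2=n^{-2}\sum_{ij}B_{ij}^2$. The operator norm $\|B\|$ is the spectral norm of $B$ divided by $n$.

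Colour each edge red or blue by a fair coin. Let $X$ and $X'$ be the red and blue adjacency matrices multiplied by $2/\rho$. Obtain $X^\circ$ from $X$ by deleting the edges at the $\lceil n/d\rceil$ vertices of highest red degree.

**Definition 3 (Pilot).** The pilot $M$ minimizes $\|M\|_2$ among symmetric matrices with entries in $[0,1]$ such that
$$\|X^\circ-M\|\le C_*/\sqrt d,\tag{2.2}$$
where $C_*\ge1$ is the absolute constant of Lemma A.2. The *refined* pilot is subject also to the linear inequalities (B.3), which involve only red edges. If the constraints are infeasible, $M=0$.

Put $\Delta=P-M$. For $S\subset E(F)$, let $T^S(B)$ have $B$ on the edges of $S$ and $M$ on the others. By multilinearity,
$$T(P)=T(M)+\sum_{S\neq\emptyset}T^S(\Delta).\tag{2.3}$$
Our estimators keep some terms of this sum and replace $\Delta$ in them by $X'-M$.

## 3 Theory: limit distributions and optimal rates

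### 3.1 Limit at a vertex

At a single vertex it suffices to correct one edge at a time. Set
$$\tilde s=T(M)+\sum_{e\in E(F)}T^{\{e\}}(X'-M),$$
and let $\hat s$ be the average of $\tilde s$ and its counterpart with the colours exchanged. The fluctuations come from the edges at the root, through
$$h(x,z)=\sum_{u:\,vu\in E(F)}\mathbb E\Big[\prod_{pq\in E(F)\setminus\{vu\}}\kappa(x_p,x_q)\,\Big|\,x_v=x,\ x_u=z\Big].$$
Put $\sigma^2(x)=\int_0^1\kappa(x,z)h(x,z)^2\,dz$.

**Theorem 1 (Limit at a vertex).** *Let $I$ be an independent uniform vertex. For every kernel,*
$$\mathbb E\big(\hat s_I-s(x_I)\big)^2\le C/d.$$
*If $\kappa$ is fixed, $\rho\to0$ and $d\to\infty$, then*
$$\Big(x_I,\ \sqrt d\,\big(\hat s_I-s(x_I)\big)\Big)\xrightarrow{\ \mathcal L\ }\big(x,\ \sigma(x)Z\big),$$
*where $x$ is uniform and $Z$ is an independent standard normal variable.*

The parameter $m(F)$ of [17, Theorem 1] plays no role, and $d$ may diverge arbitrarily slowly. Since $\int\kappa(x,z)h(x,z)\,dz=\deg(v)s(x)$, the limit is nondegenerate wherever $s(x)>0$.

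**Remark 1.** Suppose everything but the row $\kappa(x,\cdot)$ were known, and perturb that row to $\kappa(x,\cdot)(1+tg)$. The Fisher information at $t=0$ is asymptotic to $d\int\kappa g^2$, and the derivative of $s(x)$ is $\int\kappa gh$. Maximizing over $g$ shows that $\sigma^2(x)/d$ is the Cramér–Rao bound of this easier problem.

### 3.2 Central limit result for averages

Call a measurable $f:[0,1]\times\mathcal Y\to\mathbb R$ *smooth* if $|f|\le1$ and its derivative $f'$ in the first argument is bounded by $1$ and $1$-Lipschitz in that argument. Our target is
$$\theta=\mathbb Ef\big(s(x_1),y_1\big).$$

A bias of order $d^{-1/2}$ is now too large. Nor can we correct every term of (2.3), since that would reproduce the count. The following result identifies the terms that may be left out. Use the refined pilot if $F$ contains $K_4$, and set
$$\varepsilon_n=\begin{cases}d^{-1}&\text{if $F$ contains no $K_4$,}\\ (\log d)^2\big(d^{-1}+d^{-1/2}n^{-1/4}\big)&\text{otherwise.}\end{cases}$$

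**Proposition 1 (Second-order counting lemma).** *With probability at least $1-C/n$, we have $\|\Delta\|\le2C_*/\sqrt d$, and $\|T^S(\Delta)\|_1\le C\varepsilon_n$ for every $S$ that contains two disjoint edges.*

A nonempty edge set without two disjoint edges is a star or a triangle. Let $\mathcal S$ be the family of these subsets of $E(F)$. With $w_i=f'(T_i(M),y_i)$, define
$$\hat\theta=\frac1n\sum_{i=1}^n\Big\{f\big(T_i(M),y_i\big)+w_i\sum_{S\in\mathcal S}T_i^S(X'-M)\Big\}.$$
Its influence function will be
$$\psi(x,y)=f(s(x),y)-\theta+\sum_{u\ne v}\mathbb E\Big[f'(s(x_v),y_v)\Big(\prod_{pq\in E(F)}\kappa(x_p,x_q)-s(x_v)\Big)\,\Big|\,x_u=x\Big].$$

**Theorem 2 (Central limit result for averages).** *For every kernel, covariate law and smooth $f$,*
$$\mathbb E\Big|\hat\theta-\theta-\frac1n\sum_{i=1}^n\psi(x_i,y_i)\Big|\le C\big(\varepsilon_n+\rho^{1/4}n^{-1/2}\big).$$
*In particular, $\mathbb E|\hat\theta-\theta|\le C\big(n^{-1/2}+(\log d)^4/d\big)$. If the kernel, covariate law and $f$ are fixed, $\rho\to0$ and $d/(\sqrt n\log^4n)\to\infty$, then*
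$$\sqrt n\,(\hat\theta-\theta)\xrightarrow{\ \mathcal L\ }\mathrm{Normal}\big(0,\operatorname{Var}\psi(x_1,y_1)\big).$$
*If $F$ contains no $K_4$, the logarithms can be omitted from both conclusions.*

The centring is the population quantity $\theta$, whereas [17, Theorem 2] centres at the mean of a function of the count. The sum over $u\ne v$ in $\psi$ records the effect of a vertex on the densities of other vertices. It is absent from the variance stated in [17], but is needed here: for a single edge and $f(s,y)=s$, it doubles $\psi$.

**Remark 2.** A spectral bound alone cannot give Proposition 1 for $K_4$. For a large prime $q\equiv1\pmod 4$, consider $B_{ij}=\cos(2\pi(i^2+6ij+j^2)/q)$ on $\mathbb Z_q$. Then $\|B\|\le q^{-1/2}$. Expanding the cosines writes the $K_4$ density of $B$ as an average of $64$ Gauss sums. Two have the rank-one forms $\pm3(i_1+\dots+i_4)^2$, and the rest have rank at least two. The density thus has modulus $q^{-1/2}/32+O(q^{-1})$, far above $\|B\|^2$.

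### 3.3 Lower bounds

Take the covariates to be constant, and let $R(f)=\inf_t\sup_\kappa\mathbb E|t-\theta|$, where $t$ ranges over all estimators.

**Theorem 3 (Lower bounds).**

*(a) For every $F$ and all estimators $(t_i)$, we have $\sup_\kappa\mathbb E(t_I-s(x_I))^2\ge c/d$.*

*(b) For every $F$,*
$$\sup_{f\text{ smooth}}R(f)\ge c\Big(\frac1{\sqrt n}+\frac1{(d+\log n)\log n}\Big).$$

*(c) If $F$ is a triangle, $f(s)=s^2/2$ and $d$ is fixed, then $\liminf_{n\to\infty}R(f)\ge c/d$.*

By (b), no method is root-$n$ consistent uniformly over kernels and smooth $f$ when $d=o(\sqrt n/\log n)$. The exponent $1/2$ in Theorem 2 is therefore sharp for every $F$.

By (c), the term $1/d$ can be exact even for a quadratic $f$. At fixed $d$, the second moment of the degree function is a tree density and can be estimated consistently [3]. The second moment of the rooted triangle density cannot: its limiting minimax error has order exactly $1/d$.

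## 4 Methodology: computation, intervals and regression

**Computation.** The ordinary pilot solves a semidefinite program, and each $T^S$ has polynomially many terms. So $\hat s$ can be computed in polynomial time for every $F$, as can $\hat\theta$ when $F$ contains no $K_4$. This covers the triangles and squares used in [17]. The refined pilot has exponentially many constraints, and we claim no efficient algorithm for it.

**Intervals.** The proof of Theorem 1 gives an explicit matrix $H(M)$ that estimates $h(x_i,x_j)$ in mean square, and shows that $M$ does the same for $P$. Hence $\hat\sigma_i^2=n^{-1}\sum_jM_{ij}H_{ij}(M)^2$ is consistent at $i=I$. The interval $\hat s_I\pm z_{1-\alpha/2}\hat\sigma_I/\sqrt d$ has asymptotic coverage $1-\alpha$, given $s(x_I)>0$.

**Regression.** One pilot serves any finite list of rooted graphs. The proofs apply to vectors of densities, with $f'$ replaced by the gradient. For bounded covariates, Theorem 2 then gives joint normal limits for the entries of the normal equations of a linear regression, and for a logistic score at any fixed parameter value.

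## 5 Discussion

The choice of subgraph determines when its count is usable. It does not affect the minimax rate at a vertex, and it affects the rate for smooth averages at most logarithmically.

We leave three questions open. The first is the exact logarithmic factor between Theorems 2 and 3(b). The second is whether Theorem 3(c) persists when $d$ is a small power of $n$. The third is whether the rate of Theorem 2 is attainable in polynomial time when $F$ contains $K_4$.

## Appendix A: Proof of Theorem 1

### A.1 Counting, the pilot and the blue edges

**Lemma A.1.** *Let all $B_e$ have entries in $[-1,1]$, and let $T=T[(B_e)]$. For any edge $e$, and any other edge $e'$,*
$$\|T\|_2\le\|B_e\|+C/n,\qquad \|T\|_1\le\|B_e\|\,\|B_{e'}\|_2+C/n.$$

*Proof.* Including non-injective maps changes each $T_i$ by at most $C/n$. After this change, for $e=pq$ and any vector $w$,
$$\langle w,T\rangle=\mathbb E_\phi\big[B_e(\phi(p),\phi(q))\,\Pi\big].$$
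Here $\phi$ is a uniform map and $\Pi$ is the product of $w_{\phi(v)}$ and the other edge factors. Given the images of the vertices other than $p$ and $q$, the product $\Pi$ is a function of $\phi(p)$ times a function of $\phi(q)$. Hence $|\langle w,T\rangle|\le\|B_e\|(\mathbb E_\phi\Pi^2)^{1/2}$. The last factor is at most $\|w\|_2$, and at most $\|B_{e'}\|_2$ if $|w|\le1$. Both claims follow by duality. ∎

**Lemma A.2.** *For an absolute constant $C_*$, the matrix $P$ satisfies (2.2) with probability at least $1-C/n$. Whenever $P$ satisfies the constraints that define $M$,*
$$\|\Delta\|\le2C_*/\sqrt d,\qquad\|\Delta\|_2^2\le2\langle P,\Delta\rangle.$$

*Proof.* Condition on the latent variables. We use the following result [12, Theorem 2.1]. Take a graph with independent edges and $n\max p_{ij}=d$. With probability at least $1-1/n$, deleting the edges at any set of at most $10n/d$ vertices leaves an adjacency matrix within spectral distance $C(\sqrt d+\sqrt{d'})$ of the original mean, where $d'$ is the remaining maximal degree. To apply this when $\rho$ is only an upper bound on the $p_{ij}$, append two vertices joined with probability $\rho$.

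A given set of $\lceil n/d\rceil$ vertices meets at most $n$ red edges in expectation. By Chernoff's bound it meets more than $6n$ with probability at most $2^{-6n}$. A union bound therefore gives $d'\le12d$ for $X^\circ$, with probability at least $1-2^{-5n}$. This proves the first claim.

The two inequalities follow from the triangle inequality and from $\|P-\Delta\|_2\le\|P\|_2$. ∎

Let $\mathcal F$ be generated by the latent variables, the covariates and the red graph. Write
$$X'=P+N+\Xi,\qquad N=\mathbb E[X'\mid\mathcal F]-P.$$

**Lemma A.3.** *The entries of $N$ lie in $[-1,1]$, and $\mathbb E\|N\|^2\le C\sqrt\rho/n$.*

*Let $B_e=\Xi$ on a nonempty edge set $J$ spanning the vertex set $V(J)$. Let the other $B_e$, and a vector $w$, be $\mathcal F$-measurable with entries in $[-1,1]$. Then $T=T[(B_e)]$ satisfies*
$$\mathbb E\langle w,T\rangle^2\le Cn^{-|V(J)|}\rho^{-|J|},\qquad \mathbb ET_i^2\le Cn^{-|V(J)\setminus\{v\}|}\rho^{-|J|}.$$

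*Proof.* The conditional mean of $X'_{ij}$ is $0$ if $ij$ is red, and $P_{ij}/(1-\rho P_{ij}/2)$ otherwise. Given the latent variables, the $N_{ij}$ with $i<j$ are therefore independent, centred and bounded by $1$. Their second and fourth moments are at most $2\rho$.

Latała's theorem [11] bounds the expected spectral norm of a matrix with independent centred entries $Z_{ij}$ by a constant times
$$\max_i\Big(\sum_j\mathbb EZ_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EZ_{ij}^2\Big)^{1/2}+\Big(\sum_{ij}\mathbb EZ_{ij}^4\Big)^{1/4}.$$
Applied to the upper triangle of $N$, it bounds the conditional mean of $\|N\|$ by $C\rho^{1/4}n^{-1/2}$. The conditional variance is at most $C/n^2$ by the convex Poincaré inequality [5]. This proves the first claim.

Given $\mathcal F$, the $\Xi_{ij}$ with $i<j$ are independent and centred, with variance at most $4/\rho$. Two injections thus contribute orthogonal terms unless they map $J$ onto the same edge set. Such pairs form a fraction $O(n^{-|V(J)|})$ of all pairs, or $O(n^{-|V(J)\setminus\{v\}|})$ when the image of the root is fixed. Each contributes at most $(4/\rho)^{|J|}$. ∎

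### A.2 The limit

**The rate.** By (2.3),
$$\tilde s-T(P)=\sum_eT^{\{e\}}(\Xi)+\sum_eT^{\{e\}}(N)-\sum_{|S|\ge2}T^S(\Delta).\tag{A.1}$$
By Lemmas A.1–A.3, each term has expected squared $\|\cdot\|_2$ norm at most $C/d$. With (2.1), this proves the risk bound.

**Negligible terms.** Now fix $\kappa$, and let $\rho\to0$ and $d\to\infty$. Approximate $\kappa$ within $\eta$ in $L^2$ by a kernel $\kappa'$ that is constant on the cells of an $r\times r$ grid. Put $P'_{ij}=\kappa'(x_i,x_j)$. Then
$$\langle P,\Delta\rangle\le r^2\|\Delta\|+\|P-P'\|_2,\qquad\mathbb E\|P-P'\|_2^2\le\eta^2+1/n.$$
Since $\eta$ is arbitrary, Lemma A.2 gives $\mathbb E\|\Delta\|_2^2\to0$.

The second bound of Lemma A.1 now shows that the last sum in (A.1) is $o_p(d^{-1/2})$ at $I$. The same holds for the terms with $N$ and for $T_I(P)-s(x_I)$, since $d=o(n)$. If $v\notin e$, then $T_I^{\{e\}}(\Xi)$ has mean square at most $C/(nd)$ and is also negligible.

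**Edges at the root.** What remains at vertex $i$ is $n^{-1}\sum_j\Xi_{ij}H_{ij}(M)$, where, with $\phi$ injective,
$$H_{ij}(M)=\sum_{u:\,vu\in E(F)}n^{2-|F|}\sum_{\phi(v)=i,\ \phi(u)=j}\ \prod_{pq\in E(F)\setminus\{vu\}}M_{\phi(p)\phi(q)}.$$
Telescoping gives $\|H(M)-H(P)\|_2\le C\|\Delta\|_2$. As in (2.1), the matrix $H(P)$ is within $C/n$ of $(h(x_i,x_j))$ in mean square. Since the $\Xi_{ij}$ are conditionally orthogonal, replacing $H_{ij}(M)$ by $h(x_i,x_j)$ costs $o(1/d)$ in mean square at $I$. Replacing $\Xi$ by $\Xi+N=X'-P$ then costs $O(\rho/n)$.

Average over the two colours and use $(X+X')/2=A/\rho$. This gives
$$\hat s_I-s(x_I)=\frac1d\sum_{j\neq I}(A_{Ij}-\rho P_{Ij})\,h(x_I,x_j)+o_p(d^{-1/2}).$$
Given $I$ and $x_I=x$, the summands are i.i.d., bounded and centred, with variance $\rho\sigma^2(x)+O(\rho^2)$. Lindeberg's theorem and dominated convergence complete the proof. ∎

## Appendix B: Proof of Proposition 1 and Theorem 2

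### B.1 Reduction to four vertices

For $0<\lambda\le1$, let $\mathcal D_\lambda$ be the set of matrices
$$D_{ij}=\frac1{n^2}\sum_{k,l}a_{ik}\,b_{il}\,Q_{kl}\,a'_{jk}\,b'_{jl},\tag{B.1}$$
where $a,b,a',b',Q$ have entries in $[-1,1]$ and $\|Q\|\le\lambda$. Every such matrix satisfies $|D_{ij}|\le\lambda$.

Suppose that $S$ contains two disjoint edges and that $|w|\le1$. In $\langle w,T^S(\Delta)\rangle$, include non-injective maps at cost $C/n$. Call the images of the two edges $ij$ and $kl$, and fix the images of all other vertices. Absorb the factors that depend only on $i$ or only on $k$ into $a$, and those that depend only on $j$ or only on $l$ into $b'$. What remains is a number in $[-1,1]$ times $\langle\Delta,D\rangle$, with $D$ as in (B.1) and $Q=\Delta$. Thus, if $\|\Delta\|\le\lambda$,
$$\|T^S(\Delta)\|_1\le\sup_{D\in\mathcal D_\lambda}|\langle\Delta,D\rangle|+C/n.\tag{B.2}$$

If $F$ contains no $K_4$, one of the four pairs joining the two edges is a non-edge. After renaming, we may take $b\equiv1$. Then, by Cauchy–Schwarz,
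$$|\langle\Delta,D\rangle|=\Big|\frac1{n^2}\sum_{j,k}a'_{jk}\Big(\frac1n\sum_i\Delta_{ij}a_{ik}\Big)\Big(\frac1n\sum_l\Delta_{kl}b'_{jl}\Big)\Big|\le\|\Delta\|^2.$$
With Lemma A.2, this proves Proposition 1 for such $F$. For general $F$ we show that $\mathcal D_\lambda$ has small entropy.

### B.2 The entropy estimate

We use three published facts.

- **(R)** [18, Lemma 1] Let $Y_1,\dots,Y_r$ be i.i.d. vectors in a Euclidean space, with $|Y_1|\le B$ and $\|\mathbb EY_1Y_1^*\|\le1$. Then $\|r^{-1}\sum_tY_tY_t^*-\mathbb EY_1Y_1^*\|<1/2$, except with probability at most $4r^2e^{-r/(80B^2)}$.
- **(K)** [18, Theorem 1, applied to Hermitian dilations] For operators $Z_t$ on an $m$-dimensional Euclidean space and independent standard normal $g_t$, we have $\mathbb E\|\sum_tg_tZ_t\|\le C\big(\log(2m)\sum_t\|Z_t\|^2\big)^{1/2}$.
- **(S)** (Sudakov's inequality [5]) The index set of a finite centred Gaussian process $(Y_\alpha)$ has an $\eta$-net, for the $L^2$ distance, of log-size at most $C(\mathbb E\sup_\alpha Y_\alpha)^2/\eta^2$.

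**Lemma B.1.** *Let $\lambda/\sqrt n\le\eta\le\lambda\le1$ and $L=\log(e/\eta)$. There is a set $\mathcal N_\eta$ of matrices such that every $D\in\mathcal D_\lambda$ is within $C\eta$ of $\mathcal N_\eta$ in $\|\cdot\|_2$, and*
$$\log|\mathcal N_\eta|\le C\eta^{-2}\big(n\lambda^2L+\lambda^{-2}L^3\big).$$

Covering estimates of the kind used in the second step below appear in low-rank matrix recovery [15]. Encoding rows and then columns is close in spirit to the conversion of one-way into simultaneous protocols in [10].

*Proof.* **Reducing the dimension.** Let $m=\lceil C_0L\lambda^{-2}+\lambda^2\eta^{-2}\rceil$, with $C_0$ a large absolute constant. Sample $m$ values of $k$ and $m$ values of $l$ independently, and restrict the average in (B.1) to them.

For fixed $i,j$, the average of the summand over $l$ has $L^2$ norm at most $\lambda$ as a function of $k$. The same holds with $k$ and $l$ exchanged. Each sampled entry is therefore unbiased, with variance at most $2\lambda^2/m+m^{-2}\le3\eta^2$. With probability at least $1/2$, the sampled matrix is within $\sqrt6\,\eta$ of $D$.

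Apply (R) to the sampled columns of $Q/\lambda$. Then apply it to the sampled rows of the resulting submatrix of $Q$, divided by $\sqrt{3/2}\,\lambda$. The sampled $m\times m$ matrix has norm at most $3\lambda/2$ on $L^2([m])$, except with probability $8m^2e^{-m\lambda^2/80}$. This is below $1/2$ for large $C_0$.

Fix a sample with both properties, and round the entries of all five matrices towards zero to multiples of $\eta$. The total error is at most $C\eta$. The rounded $m\times m$ matrix, still called $Q$, has norm at most $3\lambda$.

Let $\Lambda$ be the set of *labels* $\alpha=(a,b)$, that is, pairs of rounded vectors in $[-1,1]^m$. Put $\Phi(\alpha)=(a_kb_l)_{k,l}$, so that $\|\Phi(\alpha)\|_2\le1$. With $\circ$ the entrywise product, set
$$\Psi(\alpha,\beta)=\langle\Phi(\alpha),Q\circ\Phi(\beta)\rangle.$$
The function $\Psi$ is symmetric. Our approximation of $D$ is $(\Psi(\alpha_i,\beta_j))_{ij}$, for some row labels $\alpha_i$ and column labels $\beta_j$.

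**Covering the labels.** For a probability measure $\mu$ on $\Lambda$, let
$$\delta_\mu(\alpha,\alpha')=\|\Psi(\alpha,\cdot)-\Psi(\alpha',\cdot)\|_{L^2(\mu)}.$$
This is the $L^2$ distance of the Gaussian process $Y_\alpha=\sum_\beta\sqrt{\mu(\beta)}\,g_\beta\Psi(\alpha,\beta)$.

For $\beta=(a',b')$, the operator $Z_\beta=\operatorname{diag}(a')\,Q\operatorname{diag}(b')$ has norm at most $3\lambda$, and $\Psi(\alpha,\beta)=\langle a,Z_\beta b\rangle$. By (K),
$$\mathbb E\sup_\alpha Y_\alpha\le\mathbb E\Big\|\sum_\beta\sqrt{\mu(\beta)}\,g_\beta Z_\beta\Big\|\le C\lambda\sqrt L.$$
By (S), the space $(\Lambda,\delta_\mu)$ has an $\eta$-net of log-size at most $C\lambda^2L\eta^{-2}$. Fix one such net for each pair $(Q,\mu)$.

**Describing the metric.** Let $\mu$ be the empirical measure of the column labels. Recording $\mu$ would cost too much. We claim that there is an empirical measure $\hat\mu$ of $r=\min(n,\lceil C_0L\eta^{-2}\rceil)$ labels such that
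$$\delta_\mu^2\le2\delta_{\hat\mu}^2+4\eta^2.$$

If $r=n$, take $\hat\mu=\mu$. Otherwise, let $\Sigma_\mu$ be the second-moment operator of the vector $Q\circ\Phi(\beta)$ under $\mu$. Apply (R) to $(\Sigma_\mu+\eta^2\mathrm{Id})^{-1/2}(Q\circ\Phi(\beta))$, whose norm is at most $1/\eta$. With positive probability, a sample of size $r$ satisfies $\Sigma_\mu\preceq2\Sigma_{\hat\mu}+\eta^2\mathrm{Id}$. Evaluating this at $\Phi(\alpha)-\Phi(\alpha')$, which has norm at most $2$, proves the claim.

**Encoding.** Record $Q$ and $\hat\mu$. Replace each row label by a nearest point of the net for $(Q,\hat\mu)$, and record these points. This moves the matrix by at most $\sqrt6\,\eta$.

The empirical measure $\nu$ of the new row labels is determined by what has been recorded. Replace each column label by a nearest point of the net for $(Q,\nu)$, and record these points too. This moves the matrix by at most $\eta$.

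The record determines the final matrix, and the logarithm of the number of records is at most
$$C\big(Lm^2+Lmr+n\lambda^2L\eta^{-2}\big).$$
Since $\eta\le\lambda$ and $\lambda^2\eta^{-2}\le n$, both $m^2$ and $mr$ are at most $C\eta^{-2}(L^2\lambda^{-2}+n\lambda^2)$. The lemma follows. ∎

### B.3 The refined pilot

Set $\lambda^2=4C_*^2/d+n^{-1/2}\log d$, which is at most $1$ because $d$ is large and $d\le n$. Let $\eta_j=2^{-j}\lambda$ for $0\le j\le j_*=\lfloor\log_2\sqrt d\rfloor$. Fix nets $\mathcal N_{\eta_j}$ from Lemma B.1, taking $\mathcal N_{\eta_0}=\{0\}$. They depend only on $n$ and $d$.

For $j\ge1$, let $\mathcal G_j$ be the set of differences between a point of $\mathcal N_{\eta_j}$ and a point of $\mathcal N_{\eta_{j-1}}$. Since $\eta_j\ge1/d$ and $n\lambda^4\ge\log^2d$, there is an absolute constant $C_1\ge1$ such that
$$\log|\mathcal G_j|\le nd\,\tau_j^2,\qquad\tau_j=C_12^j\sqrt{(\log d)/d}.$$
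For $\Gamma\in\mathcal G_j$, obtain $\Gamma^\flat$ by setting to zero the entries of modulus above $\|\Gamma\|_2/\tau_j$, as in the light-pairs argument of [8]. The additional constraints in Definition 3 are
$$|\langle X-M,\Gamma^\flat\rangle|\le10\,\tau_j\|\Gamma\|_2\qquad(1\le j\le j_*,\ \Gamma\in\mathcal G_j).\tag{B.3}$$

*Proof of Proposition 1.* **Feasibility.** Given the latent variables, $\langle X-P,\Gamma^\flat\rangle$ is a sum of independent centred terms. Their total variance is at most $V=4\|\Gamma\|_2^2/(nd)$, and each is bounded by $b=4\|\Gamma\|_2/(nd\tau_j)$. By Bernstein's inequality, the sum exceeds $\sqrt{2Vt}+2bt/3$ in modulus with probability at most $2e^{-t}$.

For $t=2nd\tau_j^2$, this threshold is at most $10\tau_j\|\Gamma\|_2$. By a union bound and Lemma A.2, the matrix $P$ satisfies both (2.2) and (B.3) with probability at least $1-C/n$. We work on this event, where $\|\Delta\|\le2C_*/\sqrt d\le\lambda$.

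**Chaining.** The entries of $\Delta$ lie in $[-1,1]$, and $\|\Gamma-\Gamma^\flat\|_1\le\tau_j\|\Gamma\|_2$. Since $P$ and $M$ both satisfy (B.3),
$$|\langle\Delta,\Gamma\rangle|\le21\,\tau_j\|\Gamma\|_2\qquad(\Gamma\in\mathcal G_j).$$
Every $D\in\mathcal D_\lambda$ is a sum of increments $\Gamma_j\in\mathcal G_j$ with $\|\Gamma_j\|_2\le C\eta_j$, plus a remainder of norm at most $C\eta_{j_*}$. Hence
$$|\langle\Delta,D\rangle|\le C\sum_{j=1}^{j_*}\tau_j\eta_j+C\eta_{j_*}\le C\lambda(\log d)^{3/2}d^{-1/2}\le C\varepsilon_n.$$
Now apply (B.2). ∎

### B.4 The expansion

*Proof of Theorem 2.* **Randomness of the edges.** Let $\theta_n=n^{-1}\sum_if(T_i(P),y_i)$. Telescoping, Lemma A.1 and Proposition 1 give $\mathbb E\|T(P)-T(M)\|_2^2\le C/d$. By Taylor's formula and (2.3), up to an error of mean modulus at most $C/d$,
$$\hat\theta-\theta_n=\sum_{S\in\mathcal S}\big\langle w,T^S(\Delta+N+\Xi)-T^S(\Delta)\big\rangle-\sum_{S\notin\mathcal S,\ S\ne\emptyset}\langle w,T^S(\Delta)\rangle.$$
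The second sum is bounded, so Proposition 1 shows that its mean modulus is at most $C\varepsilon_n$.

Expand the first sum multilinearly. A term with no factor $\Xi$ has a factor $N$, and is at most $\|N\|+C/n$ by Lemma A.1. In any other term, the edges carrying $\Xi$ form a star or a triangle. As $w$ is $\mathcal F$-measurable, Lemma A.3 bounds the mean square by $C/(nd^j)$ for a star with $j\ge1$ edges, and by $C/d^3$ for a triangle. Both are at most $C/d^2$. Therefore
$$\mathbb E|\hat\theta-\theta_n|\le C\big(\varepsilon_n+\rho^{1/4}n^{-1/2}\big).$$

**Randomness of the vertices.** By (2.1) and Taylor's formula, up to $C/n$ in mean modulus,
$$\theta_n=\frac1n\sum_if(s(x_i),y_i)+\frac1n\sum_if'(s(x_i),y_i)\big(T_i(P)-s(x_i)\big).$$
Up to $C/n$, the second term is the average over injections $V(F)\to[n]$ of the bounded function
$$g=f'(s(x_v),y_v)\Big(\prod_{pq\in E(F)}\kappa(x_p,x_q)-s(x_v)\Big).$$
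We have $\mathbb E[g\mid x_v,y_v]=0$. By Hoeffding's decomposition, this average is within $C/n$ in $L^2$ of $n^{-1}\sum_i\sum_{u\ne v}\mathbb E[g\mid x_u=x_i]$. This proves the expansion.

The risk bound follows because $\psi$ is bounded and centred, and
$$2(\log d)^2d^{-1/2}n^{-1/4}\le(\log d)^4/d+n^{-1/2}.$$
Under the stated growth conditions, $\sqrt n\,\varepsilon_n\to0$, and the classical central limit theorem applies. ∎

## Appendix C: Proof of Theorem 3

All three parts use Le Cam's two-point method. Part (b) matches moments, as in [13]. Part (c) uses a conditioned second moment, as in [2].

### C.1 Parts (a) and (b)

Split $[0,1]$ into halves $U$ and $V$, and take $\tau:U\to[-1/4,1/4]$. Let $\kappa=1/2$ within each half, and $\kappa(x,z)=1/2+\tau(x)$ for $x\in U$ and $z\in V$.

Then $s$ is constant on $V$, and $s(x)=p(\tau(x))$ on $U$ for a polynomial $p$. The constant and the polynomial depend only on the first $|F|-1$ moments of $\tau$. All edge factors lie in $[1/4,3/4]$, so $c\le p'\le C$ and $|p''|\le C$ on $[-1/4,1/4]$.

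Reveal the half to which each vertex belongs, and let $n_V$ be the number of vertices in $V$. The rows of edges from vertices in $U$ to $V$ are then i.i.d., and the other edges do not involve $\tau$. Let $L_t$ be the likelihood ratio of one row with $\tau=t$ against $\tau=0$. Then
$$\mathbb E_0L_tL_{t'}=(1+\gamma tt')^{n_V},\qquad\gamma=\frac{2\rho}{1-\rho/2}\le4\rho.\tag{C.1}$$

**Part (a).** Let $\tau=\pm\delta$ with equal probability, where $\delta=1/(4\sqrt d)$. By (C.1), the two row laws are at total variation distance at most $(e^{1/4}-1)^{1/2}<1$. The two values of $s(x_i)$ differ by at least $c\delta$, and $x_i\in U$ with probability $1/2$. The claim follows.

**Part (b).** Put $\ell=\lceil\log n\rceil+|F|$ and $\delta^2=1/(100\ell(d+\ell))$, so that $\ell\delta\le1/10$. Let $\tau/\delta$ be Binomial$(\ell,1/2)$, conditioned to be even under one hypothesis and odd under the other.

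The difference of the two laws is a multiple of an $\ell$-th finite difference, so their moments agree below order $\ell$. Their $j$-th moments differ by at most $(\ell\delta)^j$. By (C.1), the squared $L^2$ distance between the two mixed likelihood ratios of a row is at most
$$\sum_{j\ge\ell}\binom{n_V}{j}\gamma^j(\ell\delta)^{2j}\le\sum_{j\ge\ell}(4ed\ell\delta^2)^j\le2e^{-2\ell}.$$
The graph laws are therefore at total variation distance at most $ne^{-\ell}\le e^{-2}$.

Both hypotheses have the same $p$ and the same value of $s$ on $V$. Define $f(p(t))=c\delta^2\cos(\pi t/\delta)$ for $0\le t\le\ell\delta$, and extend $f$ by constants. Its derivative vanishes at both endpoints, so $f$ is smooth when $c$ is small. The two values of $\theta$ differ by $c\delta^2$, which gives the second term in (b).

For the first term, take $f(s)=s$ and $\kappa=\mathbf 1_{[0,u]^2}$, so that $\theta=u^{|F|}$. Compare $u=1/2$ with $u=1/2+1/(4\sqrt n)$. The graph carries no more information than $n$ Bernoulli$(u)$ variables, whose two laws have $\chi^2$ divergence at most $e^{1/4}-1$. Taking the larger of the two lower bounds proves (b). ∎

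### C.2 Part (c)

**Two kernels with the same spectrum.** Let $m=\lceil C_2d\rceil$, with $C_2$ a large absolute constant. On $\{\pm1\}^m$, set
$$W(\omega,\omega')=\operatorname{Im}\prod_{a=1}^m\big(1+\mathrm i\,\omega_a\omega'_a/\sqrt m\big).$$
Then $|W|\le\sqrt e$, and $W$ multiplies Walsh characters of degree $j$ by $\operatorname{Im}(\mathrm i^j)m^{-j/2}$. Its operator cube has constant diagonal
$$t=\operatorname{Im}(1+\mathrm i\,m^{-3/2})^m\asymp m^{-1/2}.$$

Let $\mu$ be the uniform law on the types $x=(r,\omega,\zeta)\in\{\pm1\}\times\{\pm1\}^m\times\{\pm1\}^m$, represented by equal subintervals of $[0,1]$. Define
$$W_0(x,x')=W(\omega,\omega')-W(\zeta,\zeta'),\qquad W_1(x,x')=(r+r')W(\omega,\omega'),$$
and $\kappa_j=(1+W_j/4)/2$. Both $W_j$ annihilate constants. The nonzero spectrum of each is that of $W$ together with that of $-W$.

The diagonal of $W_0^3$ is $0$, and that of $W_1^3$ is $2rt$. The rooted triangle density is therefore $1/8$ under $\kappa_0$ and $(1+rt/32)/8$ under $\kappa_1$. The two values of $\theta$ differ by at least $c/d$. It remains to show that the total variation distance between the graph laws tends to zero.

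**An entropy inequality.** For $\|g\|_2\le1$ and $p\ge2$, we have $\|Wg\|_p\le C\sqrt{p/m}$. For $p\le m$, this follows from Bonami's inequality $\|u\|_p^2\le\sum_S(p-1)^{|S|}\hat u(S)^2$. For $p>m$, it follows from $|W|\le\sqrt e$.

Hence $W_jg$ is centred and sub-Gaussian, with variance parameter at most $C/m$. The variational formula for relative entropy and duality in $g$ give, for every law $\nu$ on types,
$$\Big\|\int W_j(x,\cdot)\,\nu(dx)\Big\|_{L^2(\mu)}^2\le\frac Cm\,\mathrm{KL}(\nu\,\|\,\mu).\tag{C.2}$$

For $j,l\in\{0,1\}$, put $B((x,x'),(z,z'))=W_j(x,z)W_l(x',z')$. Let $\pi$ be a law on pairs of types, with marginals $\pi_1,\pi_2\le2\mu$. Then
$$\iint B\,d\pi\,d\pi=\iint\Big[\int W_j(x,z)\pi(dx\mid x')\Big]\Big[\int W_l(x',z')\pi(dz'\mid z)\Big]\pi_2(dx')\,\pi_1(dz).$$
Cauchy–Schwarz, (C.2) and the chain rule for relative entropy yield
$$\iint B\,d\pi\,d\pi\le\frac Cm\,\mathrm{KL}(\pi\,\|\,\mu\otimes\mu).\tag{C.3}$$

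**Second moments.** Take as reference the Erdős–Rényi graph with edge probability $\rho/2$, and write $\mathbb E_*$ for its expectation. Let $L_j$ be the likelihood ratio of $\kappa_j$, integrated only over type assignments whose empirical measure is at most $2\mu$. The omitted assignments have probability $o(1)$, since $m$ is fixed.

Let $\xi_1,\dots,\xi_n$ be i.i.d. with law $\mu\otimes\mu$ and empirical measure $\hat\pi$. Then
$$\mathbb E_*L_jL_l=\mathbb E\Big[\mathbf 1\{\hat\pi_1,\hat\pi_2\le2\mu\}\prod_{a<b}\Big(1+\frac{\beta_n}nB(\xi_a,\xi_b)\Big)\Big],\tag{C.4}$$
where $\beta_n=d/(32(1-\rho/2))\to\beta=d/32$.

The kernel $B$ is degenerate and has finite rank. Call its eigenvalues $\lambda_k$. Expanding the logarithm and applying the central limit theorem shows that the integrand converges in law to
$$\exp\Big(\frac\beta2\sum_k\lambda_k(Z_k^2-1)-\frac{\beta^2}4\sum_k\lambda_k^2\Big),$$
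with independent standard normal $Z_k$. This law is the same for all four pairs $(j,l)$.

By (C.3) and the choice of $C_2$, the integrand in (C.4) is at most $\exp\big(8\beta_n+\tfrac n4\mathrm{KL}(\hat\pi\,\|\,\mu\otimes\mu)\big)$. Agrawal [1] proves that an empirical measure on $q$ points satisfies $\mathbb E\exp(\tfrac n2\mathrm{KL})\le2^{q-1}$, where the divergence is from the sampling law. The integrands are thus bounded in $L^2$, and the four expectations in (C.4) have a common finite limit.

Consequently $\mathbb E_*(L_0-L_1)^2\to0$, and the total variation distance between the graph laws tends to zero. ∎
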